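\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Law}{Law}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\NC}{\mathrm{N}}
\newcommand{\dW}{\mathsf{d}}
\newcommand{\scrV}{\mathcal{V}}
\newcommand{\scrG}{\mathcal{G}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
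\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Limit laws of penalized stochastic differential inclusions\\ under persistent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Brownian motion with drift given by a maximally monotone operator $\opA$ and by the gradient of a convex penalty $\beta(t)\Psi$, whose zero set $C$ is compact. Luke, Schnebel, Staudigl, Peypouquet and Qu asked how the invariant measures $\nu^b$ for constant penalty $b$ behave as $b\to\infty$, and expected them to describe the long-run law of the time-dependent process. We settle both points without any nondegeneracy of $\Psi$ or gradient structure of $\opA$. The possible sets of accumulation points of $(\nu^b)$ are exactly the images of the internally chain transitive sets of an explicit scaling flow on concave functions. If $C\subset\Int\dom\opA$, then $\nu^b$ converges if and only if the volume ratios of the normal slices of the sublevel sets of $\Psi$ converge. This fails for a penalty with Lipschitz gradient and quadratic growth. The law of the process at time $t$ is asymptotic to $\nu^{\beta(t)}$ whenever $\beta(t+1)/\beta(t)\to1$, and for that penalty the condition is also necessary. When the volume ratios converge and $C$ has codimension at most one, every schedule leads to the law $\lim\nu^b$. In codimension two, the process can converge to a different law.
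\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the long-run behaviour of noisy penalty methods for the constrained variational inequality
\begin{equation}\label{eq:MI}\tag{MI}
0\in\opA(\bar x)+\NC_C(\bar x).
\end{equation}
The feasible set enters the method only through a penalty function $\Psi$, whose weight $\beta(t)$ grows with time. The following hypotheses are in force throughout.

\begin{assumption}\label{ass:main}
\leavevmode
\begin{itemize}
\item $\opA:\R^d\to2^{\R^d}$ is maximally monotone.
\item $\Psi:\R^d\to[0,\infty)$ is convex and continuously differentiable. The set $C=\Psi^{-1}(0)$ is compact and contains more than one point.
\item $C\cap\Int\dom\opA\neq\varnothing$.
\item $\beta:[0,\infty)\to(0,\infty)$ is continuous, non-decreasing and unbounded.
\end{itemize}
\end{assumption}

Attouch and Czarnecki \cite{AC} approached \eqref{eq:MI} through the inclusion $\dot x+\opA(x)+\beta(t)\nabla\Psi(x)\ni0$, under the condition
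\begin{equation}\label{eq:AC}\tag{AC}
\int_0^\infty\Big[(\beta(t)\Psi)^*(p)-\sup_{x\in C}\inner{p,x}\Big]\dif t<\infty\qquad\text{for all $p$ in the range of $\NC_C$}.
\end{equation}
Luke, Schnebel, Staudigl, Peypouquet and Qu \cite{LSSPQ} added a Brownian perturbation and proved convergence results when its intensity is square integrable in time. If the noise persists, the paths do not settle and one has to study their law. The model for this regime is
\begin{equation}\label{eq:SDI}\tag{SDI}
\dif X(t)+\opA(X(t))\dif t+\beta(t)\nabla\Psi(X(t))\dif t\ni\dif W(t),\qquad X(0)=z\in\cl\dom\opA,
\end{equation}
with $W$ a standard Brownian motion in $\R^d$. Let $\nu^b$ be the invariant measure of \eqref{eq:SDI} with $\beta\equiv b$. The last section of \cite{LSSPQ} leaves open the behaviour of $\nu^b$ as $b\to\infty$, and expects this behaviour to determine the limit law of $X(t)$.

If $C$ has interior points, the answer is given by the diffusion reflected in $C$. In hierarchical problems, however, $C$ is the solution set of a lower-level problem and usually has positive codimension $k$. The process then lives in a thin neighbourhood of $C$, and it favours the places where that neighbourhood is thickest. Choose the origin in $\ri C\cap\Int\dom\opA$ and measure the thickness by
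\begin{equation}\label{eq:v}
v(x,s)=\vol_k\{y\in C^\perp\mid\Psi(x+y)\le s\},\qquad x\in C,\ s>0.
\end{equation}
Our main results are the following.
\begin{itemize}
\item \emph{Classification of the limit sets.} The function $v^{1/k}$ is concave, and rescaling $s$ defines a flow on a compact space of such functions. The omega-limit set of $v^{1/k}$ determines the accumulation points of $(\nu^b)$. The sets that occur as $\Psi$ varies are exactly the internally chain transitive sets of the flow (Theorem \ref{th:stationary}).
\item \emph{A criterion for convergence.} The measures $\nu^b$ converge if
\begin{equation}\label{eq:VR}\tag{VR}
g(x)=\lim_{s\downarrow0}\big(v(x,s)/v(0,s)\big)^{1/k}\quad\text{exists for every }x\in\ri C.
\end{equation}
The limit is the invariant law of the constrained dynamics with the additional drift $\frac k2\nabla\log g$, and every positive concave $g$ with $g(0)=1$ occurs. If $C\subset\Int\dom\opA$, then \eqref{eq:VR} is also necessary, so that convergence does not depend on $\opA$. It can fail for a penalty with Lipschitz gradient and quadratic growth (Proposition \ref{prop:periodic}).
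\item \emph{The exact condition on the schedule.} If $\beta(t+1)/\beta(t)\to1$, the law of $X(t)$ is asymptotic to $\nu^{\beta(t)}$ for every $\Psi$. There is a single $\Psi$ for which this fails under every other schedule (Theorem \ref{th:tracking}).
\item \emph{A threshold in the codimension.} Under \eqref{eq:VR}, the law of $X(t)$ tends to $\lim\nu^b$ for every schedule if $k=1$ or if $\Psi$ has a H\"olderian error bound (Theorem \ref{th:anyschedule}). For $k=2$ both limits can exist and differ, although $\opA=0$ and \eqref{eq:AC} holds (Theorem \ref{th:mismatch}).
\end{itemize}
These results rest on a reduction theorem for time-dependent convex potentials that collapse onto $C$ (Theorem \ref{th:reduction}). Its proof uses monotonicity where averaging theory normally uses mixing estimates or a Poisson equation.

\subsection{Related literature}
Stochastic inclusions with maximally monotone drift are treated in \cite{Cepa,PR}. Penalization of a convex set with interior is classical; see \cite{Slo} and its references. Garrido, P\'erez-Aros and Staudigl \cite{GPS} define solutions when the domain of the operator has empty interior. For $\opA+\NC_C$, their equation is the case $V=0$ of \eqref{eq:reduced} below.

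That the thickness of a constraint produces a drift is well known. For Gibbs measures with a nondegenerate manifold of minima, the limit was found by Hwang \cite{Hwang}; see \cite{Bras} for degenerate minima. The corresponding limit of the dynamics is due to Katzenberger \cite{Katz}. Recent work covers affine constraints in non-reversible diffusions \cite{HNS} and real-analytic potentials \cite{Lar}. The closest predecessor of Theorem \ref{th:reduction} is the stability theorem of Ambrosio, Savar\'e and Zambotti \cite{ASZ}. It gives convergence in law of time-homogeneous reversible diffusions when their log-concave invariant measures converge. It does not decide when those measures converge, and it covers neither non-gradient operators nor growing penalties. To our knowledge, the classification and the results of Section \ref{sec:time} are new even for $\opA=0$.

Divergence of Gibbs measures at zero temperature is known for lattice systems \cite{vER,CH}. Describing the limit sets of a scaling flow by chain recurrence is an idea from the theory of subharmonic functions \cite{Aza}. We also borrow Khasminskii's freezing of the slow variable \cite{Kha}, Minty's monotonicity argument, the transport argument of \cite{CE}, and the construction of convex counterexamples from nested convex sets, as in \cite{BP}.

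\paragraph{Organization of the paper}
Section \ref{sec:prelims} fixes notation. Section \ref{sec:reduction} proves the reduction theorem. Section \ref{sec:invariant} treats the measures $\nu^b$, and Section \ref{sec:time} the time-dependent process. Section \ref{sec:conclusion} lists what remains open. Two standard estimates are proved in the appendix.

\section{Notation and preliminaries}\label{sec:prelims}

\paragraph{Elements of variational analysis}
The set $D=\ri C\cap\Int\dom\opA$ is nonempty, and we assume $0\in D$. Its closure is $Q=C\cap\cl\dom\opA$. Let $E$ be the linear span of $C$, let $F=E^\perp$ and $k=\dim F$, and let $P$ be the orthogonal projection onto $E$. We write points as $z=(x,y)\in E\times F$. Fix $r,m>0$ such that $\opA$ is defined and bounded by $m$ on the closed ball of radius $r$, and such that the part of this ball in $E$ lies in $\ri C$. The letter $c$ denotes constants that may change from line to line.

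Since $\Psi$ grows at least linearly, there are $b_0>0$ and, for each $\eps>0$, a constant $c_\eps$ with
\begin{equation}\label{eq:growth}
b_0\Psi(z)\ge(m+1)\norm z-c,\qquad \dist(z,Q)\le\eps+c_\eps\Psi(z)\qquad\text{for all }z\in\cl\dom\opA.
\end{equation}
Let $\scrV$ be the set of convex functions $V:\ri C\to\R$ with $V(0)=0$. We extend each of them to a lower semi-continuous convex function on $E$, infinite outside $C$, and put
\[
\opM_V(x)=P\opA(x)+\partial V(x),\qquad x\in E.
\]
This operator is maximally monotone on $E$ by the composition and sum rules \cite[12.43, 12.44]{RW}. We have $D\subset\dom\opM_V\subset Q$, and $\opM_V$ is locally bounded on $D$.

\paragraph{Elements of probability theory}
Let $\opM$ be maximally monotone with $\Int\dom\opM\ne\varnothing$. Let $f(t,z)$ be continuous and monotone in $z$ and piecewise continuous in $t$. A solution of $\dif X+\opM(X)\dif t+f(t,X)\dif t\ni\dif W$ is a continuous adapted pair $(X,K)$, with $X\in\cl\dom\opM$ and $K$ of locally bounded variation, such that $\dif X=\dif W-f(t,X)\dif t-\dif K$ and
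\begin{equation}\label{eq:K}
\inner{X-\zeta,\dif K-\zeta^*\dif t}\ge0\qquad\text{for all }(\zeta,\zeta^*)\in\gr\opM.
\end{equation}
We use the following facts from \cite{Cepa} and \cite[Chapter 4]{PR}.
\begin{itemize}
\item Solutions exist and are unique, also for adapted random $f$. For $f=0$, the solution is a deterministic continuous function of $(X(0),W)$.
\item Any two pairs satisfying \eqref{eq:K} obey $\inner{X-X',\dif K-\dif K'}\ge0$. Hence the distance between two solutions of one equation is non-increasing. We call this \emph{nonexpansiveness}.
\item If $f=0$, $\opM=\partial\varphi$ and $e^{-2\varphi}$ is integrable, then the probability density proportional to $e^{-2\varphi}$ is invariant. This follows from the smooth case by Yosida approximation.
\end{itemize}
We write $|K|_I$ for the variation of $K$ on an interval $I$. Convergence of probability measures refers to the $1$-Wasserstein distance $\dW$.

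\paragraph{Chain transitivity}
Let $(S_\tau)_{\tau\in\R}$ be a continuous flow on a compact metric space. A nonempty compact invariant set $\Gamma$ is \emph{internally chain transitive} if, for all $\eps,T>0$, any two points of $\Gamma$ are joined by finitely many orbit segments in $\Gamma$, each of duration at least $T$, with jumps smaller than $\eps$ between them. Every omega-limit set has this property \cite[Section 5]{Ben}.

\section{Stochastic evolution equations on the feasible set}\label{sec:reduction}

\subsection{Solutions to the reduced equation}
Let $V(t)\in\scrV$ for $t\in[0,T]$, with $(t,x)\mapsto V(t)(x)$ Borel and locally bounded on $[0,T]\times\ri C$. The reduced equation is
\begin{equation}\label{eq:reduced}
\dif Y(t)+\opM_{V(t)}(Y(t))\dif t\ni P\dif W(t),\qquad Y(0)\in Q.
\end{equation}

\begin{definition}\label{def:reduced}
A continuous $Q$-valued process $Y=Y(0)+PW-L$ solves \eqref{eq:reduced} if $L$ has bounded variation and its Lebesgue decomposition $\dif L=\ell\dif t+\mathbf n\dif|L^s|$ satisfies $\ell(t)\in\opM_{V(t)}(Y(t))$ for almost every $t$, and $\mathbf n(t)\in\NC_Q(Y(t))$ for $|L^s|$-almost every $t$. The normal cone is taken in $E$.
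\end{definition}

By monotonicity, such solutions are nonexpansive, and hence pathwise unique. The next lemma shows in particular that, for constant $V$, the definition agrees with that of Section \ref{sec:prelims}.

\begin{lemma}\label{lem:minty}
Let $Z\subset D$ be countable and dense. For $x\in Z$, let $x^*(t)\in\opM_{V(t)}(x)$ be integrable in $t$. Suppose that $Y=Y(0)+PW-L$ is continuous and $Q$-valued, that $L$ has bounded variation, and that $\inner{Y-x,\dif L-x^*\dif t}\ge0$ for all $x\in Z$. Then $Y$ solves \eqref{eq:reduced}.
\end{lemma}
\begin{proof}
The singular part gives $\inner{Y-x,\mathbf n}\ge0$ for $x\in Z$, so $\mathbf n\in\NC_Q(Y)$. For almost every $t$, the absolutely continuous part gives $\inner{Y-x,\ell-x^*}\ge0$ for all $x\in Z$. Fix such a $t$ and put $\opM=\opM_{V(t)}$. Since $\opM$ has closed graph and is locally bounded on $D$, every $x\in D$ has some $x^*\in\opM(x)$ satisfying this inequality.

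Let $(u,u^*)\in\gr\opM$, $o^*\in\opM(0)$ and $x=(1-\eps)(Y+u)/2\in D$. Add the inequalities
\[
\inner{Y-x,\ell-x^*}\ge0,\qquad\inner{u-x,u^*-x^*}\ge0,\qquad\inner{-x,o^*-x^*}\ge0
\]
with weights $\frac{1-\eps}2,\frac{1-\eps}2,\eps$. The terms in $x^*$ cancel. Letting $\eps\to0$ gives $\inner{Y-u,\ell-u^*}\ge0$, and maximality yields $\ell\in\opM(Y)$.
\end{proof}

\subsection{Convergence of the penalized trajectories}
Call $U:\R^d\to[0,\infty)$ \emph{admissible} if it is convex, continuously differentiable, coercive and zero on $C$. For $x\in\ri C$, put $r_x=\dist(x,E\setminus C)$ and
\[
\pi_U^x(\mathrm dy)=\frac{e^{-2U(x,y)}\dif y}{\int_Fe^{-2U(x,\cdot)}},\qquad
V_U(x)=-\frac12\log\frac{\int_Fe^{-2U(x,\cdot)}}{\int_Fe^{-2U(0,\cdot)}},\qquad
w_U^x=\max\{\norm y\mid U(x,y)\le1\}.
\]
For $k=0$, this means $V_U=0$ and $w_U^x=0$.

\begin{lemma}\label{lem:fibre}
Let $U$ be admissible and $x\in\ri C$.
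\begin{itemize}
\item[(i)] $r_x\norm{\nabla_xU(x,y)}\le\inner{\nabla_yU(x,y),y}$ for all $y\in F$.
\item[(ii)] $\norm y\le w_U^x\max\{1,U(x,y)\}$, and $\int U(x,\cdot)^p\dif\pi_U^x\le c(k,p)$ for every $p\ge1$.
\item[(iii)] $V_U\in\scrV$ is differentiable, $\nabla V_U(x)=\int\nabla_xU(x,\cdot)\dif\pi_U^x$, and $\norm{\nabla V_U(x)}\le k/(2r_x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For a unit vector $e\in E$, convexity gives
\[
0=U(x+r_xe,0)\ge U(x,y)+r_x\inner{\nabla_xU(x,y),e}-\inner{\nabla_yU(x,y),y}.
\]
(ii) The sets $B_s=\{y\mid U(x,y)\le s\}$ satisfy $B_s\subset sB_1$ for $s\ge1$. This proves the first claim. Since $\int e^{-2U(x,\cdot)}\ge e^{-2}\vol B_1$, it also gives $\pi_U^x(U>s)\le e^2\int_s^\infty2e^{-2t}t^k\dif t$ for $s\ge1$.

(iii) Convexity is Pr\'ekopa's theorem. Integration by parts along rays gives $\int\inner{\nabla_yU,y}e^{-2U}\dif y=\frac k2\int e^{-2U}\dif y$, and the right side is continuous in $x$. By (i) and the generalized dominated convergence theorem, $\int\nabla_xU\,e^{-2U}\dif y$ is continuous in $x$. Fubini's theorem along segments then justifies differentiation under the integral. The bound follows from (i) and the same identity.
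\end{proof}

Suppose that $(X,K)$ solves $\dif X+\opA(X)\dif t+\nabla U_t(X)\dif t\ni\dif W$, with each $U_t$ admissible. Taking $\norm\zeta=r$ in \eqref{eq:K} gives $r\dif|K|\le\inner{X,\dif K}+m(\norm X+r)\dif t$. Convexity gives $U_t(z)+r\norm{\nabla_xU_t(z)}\le\inner{\nabla U_t(z),z}$. By It\^o's formula, for $s<t$,
\begin{equation}\label{eq:energy}
\begin{split}
\tfrac12\norm{X(t)}^2+r|K|_{[s,t]}&+\int_s^t\big(U_u+r\norm{\nabla_xU_u}\big)(X)\dif u\\
&\le\tfrac12\norm{X(s)}^2+\int_s^t\big(\tfrac d2+mr+m\norm X\big)\dif u+\int_s^t\inner{X,\dif W}.
\end{split}
\end{equation}
In the same way, for $\zeta\in D$ and $\zeta^*\in\opA(\zeta)$,
\begin{equation}\label{eq:anchor}
\norm{X(t)-\zeta}^2\le\norm{X(s)-\zeta}^2+\int_s^t\big(d+2\norm{\zeta^*}\norm{X-\zeta}\big)\dif u+2\int_s^t\inner{X-\zeta,\dif W}.
\end{equation}

We now consider a sequence of such equations. For each $j$ we are given a partition $0=t_0<\dots<t_N=T$, admissible functions $U_0,\dots,U_{N-1}$, and a piecewise continuous function $\lambda>0$. The dependence of these data on $j$ is suppressed. Let $X_j$ solve
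\[
\dif X_j+\opA(X_j)\dif t+\lambda(t)\nabla U_i(X_j)\dif t\ni\dif W\quad\text{on }[t_i,t_{i+1}),
\]
and put $V_j(t)=V_{U_i}$ on this interval. Write $\chi(y)=\norm y+\norm y^2$.

\begin{theorem}\label{th:reduction}
Assume that, as $j\to\infty$, the following hold for all $\eps>0$, $x\in\ri C$ and $t\in[0,T]$:
\begin{itemize}
\item[(H1)] $\sup|\lambda-1|\to0$;
\item[(H2)] $\min_i\inf\{U_i(z)\mid\dist(z,C)\ge\eps\}\to\infty$;
\item[(H3)] $\sum_i\int\chi\dif|\pi^x_{U_{i+1}}-\pi^x_{U_i}|\to0$;
\item[(H4)] $\int_0^tV_j(u)(x)\dif u\to\int_0^tV(u)(x)\dif u$.
\end{itemize}
Then \eqref{eq:reduced} has an adapted solution $Y$ from every $x_0\in Q$. With $X_j(0)=Y(0)=x_0$,
\[
\sup_{x_0\in Q}\Ex\Big[\sup_{t\le T}\norm{X_j(t)-Y(t)}\Big]\to0.
\]
\end{theorem}
\begin{proof}
By nonexpansiveness and compactness of $Q$, it suffices to treat one $x_0$. Write $X_j=(x_j,y_j)$ and $L_j=x_0+PW-x_j$.

\emph{Step 1: tightness.} By \eqref{eq:energy} and the Burkholder--Davis--Gundy and Gronwall inequalities, the variables $\sup\norm{X_j}^2$, $|K_j|_{[0,T]}$, $|L_j|_{[0,T]}$ and $\sum_i\int_{t_i}^{t_{i+1}}U_i(X_j)\dif t$ are bounded in $L^1$. Fix $\eps>0$. Points of $\cl\dom\opA$ at distance at least $\eps$ from $Q$ are bounded away from $C$. By (H2), the time that $X_j$ spends at such points therefore tends to zero in probability.

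Choose a finite $\eps$-net of $Q$ in $D$. Then choose $\delta>0$ so that, for every $j$ and with probability at least $1-\eps$, the integral terms in \eqref{eq:anchor} sum to at most $\eps^2$ for all net points $\zeta$ and all $t-s\le2\delta$. With probability tending to one, every $t$ has some $s\in[(t-\delta)_+,t]$ with $\dist(X_j(s),Q)\le\eps$. On both events, $X_j$ stays within $3\eps$ of one net point during $[t,t+\delta]\cap[0,T]$. Hence $(X_j)$ is tight in $C([0,T];\R^d)$ and $\sup\dist(X_j,Q)\to0$ in probability. In particular, $\sup\norm{y_j}\to0$ in probability.

\emph{Step 2: a process with frozen tangential variable.} By Fubini's theorem, there is a countable dense set $Z\subset D$ at whose points $V(u)$ is differentiable for almost every $u$. Fix $x\in Z$. By (H2), $w=\max_iw^x_{U_i}\to0$. Cut $[0,T]$ into blocks of equal length $h$, with $h\to0$ and $w/h\to0$, and add their endpoints to the partition. Define an $F$-valued process $\eta$ by
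\[
\dif\eta=-\lambda\nabla_yU_i(x,\eta)\dif t+\sqrt\lambda\,(\mathrm{Id}-P)\dif W\quad\text{on }[t_i,t_{i+1}).
\]
If a block starts at $t_i$, draw $\eta(t_i)$ afresh from $\pi^x_{U_i}$. Otherwise, obtain $\eta(t_i)$ from $\eta(t_i-)$ by a maximal coupling of $\pi^x_{U_{i-1}}$ and $\pi^x_{U_i}$. All these choices use independent auxiliary randomness.

On each $[t_i,t_{i+1})$, the process $\eta$ is a deterministic time change of a stationary Langevin diffusion, so $\eta(t)$ has law $\pi^x_{U_i}$. Its restrictions to different blocks are independent. Let $J$ be the sum of $\chi(\eta(t-))+\chi(\eta(t))$ over the times at which $\eta$ jumps. By (H3) and Lemma \ref{lem:fibre}(ii),
\[
\Ex J\le\sum_i\int\chi\dif|\pi^x_{U_{i+1}}-\pi^x_{U_i}|+c\,w/h\to0.
\]

\emph{Step 3: a law of large numbers.} Define $R_j$ by $R_j(0)=0$ and $\dif R_j=\lambda\nabla_xU_i(x,\eta)\dif t$. Let $B=[s,s+h)$ be a block, and let $J_B$ be the contribution to $J$ of its interior. It\^o's formula and Lemma \ref{lem:fibre}(i) give, for $t\in B$,
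\[
\tfrac12\norm{\eta(t)}^2+r_x|R_j|_{[s,t]}\le\xi_B+J_B,\qquad
\xi_B=\tfrac12\norm{\eta(s)}^2+\tfrac k2\int_B\lambda\dif u+\sup_{t\in B}\Big|\int_s^t\sqrt\lambda\inner{\eta,\dif W}\Big|.
\]
We have $\Ex\xi_B^2\le c(w^4+h^2+w^2h)\le ch^2$, and so $\sum_B\Ex\xi_B^2\to0$. It follows that $|R_j|_{[0,T]}$ is bounded in $L^1$, and that $\sup\norm\eta$ and $\max_B|R_j|_B$ tend to zero in probability.

Split the increment of $R_j$ over $B$ proportionally into two parts, bounded by $\xi_B/r_x$ and $J_B/r_x$. The first parts are independent and their variances sum to $O(h)$. The $L^1$ norms of the second parts sum to $o(1)$. By Kolmogorov's inequality, $R_j-\Ex R_j\to0$ uniformly in probability.

By Lemma \ref{lem:fibre}(iii), $\Ex R_j(t)=\int_0^t\lambda\nabla V_j(u)(x)\dif u$, and these functions are equi-Lipschitz in $t$. Gradients of pointwise convergent convex functions converge wherever the limit is differentiable. So (H1) and (H4) give
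\begin{equation}\label{eq:LLN}
R_j(t)\to\int_0^t\nabla V(u)(x)\dif u\quad\text{uniformly on $[0,T]$, in probability.}
\end{equation}

\emph{Step 4: monotonicity.} Fix $a\in\opA(x)$. Apply \eqref{eq:K} at $(x,a)$, and the monotonicity of $\nabla U_i$ at the points $X_j$ and $(x,\eta)$. On each $(t_i,t_{i+1})$ this gives
\[
\inner{x_j-x,\dif L_j-Pa\dif t-\dif R_j}\ge-\inner{y_j,\dif K_j-a\dif t}-\lambda\inner{y_j-\eta,\nabla_yU_i(X_j)-\nabla_yU_i(x,\eta)}\dif t.
\]
By It\^o's formula, the right side equals
\[
\tfrac12\dif\norm{y_j-\eta}^2-\inner{\eta,\dif K_j}+\inner{y_j,a}\dif t-(1-\sqrt\lambda)\inner{y_j-\eta,\dif W}-\tfrac k2(1-\sqrt\lambda)^2\dif t.
\]
Integrate over $[s,t]$. The first term telescopes, up to jumps of total size at most $J(\sup\norm{y_j}+\sup\norm\eta)$. By Steps 1--3 and (H1), every term therefore tends to zero in probability, uniformly in $s$ and $t$. Thus
\begin{equation}\label{eq:approxminty}
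\inf_{s\le t}\int_s^t\inner{x_j-x,\dif L_j-Pa\dif u-\dif R_j}\to0\quad\text{in probability.}
\end{equation}

\emph{Step 5: the limit.} Take a subsequence along which $W$, $X_j$, the countably many processes $R_j$, and the variations of $L_j$ and $R_j$ converge jointly in law. Realize the convergence almost surely. Stieltjes integrals pass to the limit under uniform convergence with bounded variations. By \eqref{eq:LLN}, \eqref{eq:approxminty} and Lemma \ref{lem:minty}, the limit of $X_j$ solves \eqref{eq:reduced}.

The same argument applies jointly to any two subsequences, and their limits coincide by pathwise uniqueness. By \cite[Lemma 1.1]{GK}, $X_j$ converges in probability on the original space, and the limit is an adapted solution. The bound on $\Ex\sup\norm{X_j}^2$ gives convergence in $L^1$.
\end{proof}

To apply the theorem to multiples of $\Psi$, put $w(b)=\max\{\norm y\mid x\in C,\ b\Psi(x,y)\le1\}$. This function decreases to zero as $b\to\infty$.

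\begin{corollary}\label{cor:schedule}
Let $\beta_j:[0,T]\to(0,\infty)$ be continuous and non-decreasing, with $\beta_j(0)\to\infty$. Suppose that $V_{\beta_j(t)\Psi}\to V(t)$ pointwise for every $t$, and that
\[
k\le1\qquad\text{or}\qquad\int_{\beta_j(0)}^{\beta_j(T)}w(b)\frac{\dif b}b\to0.
\]
Then the conclusion of Theorem \ref{th:reduction} holds for the solutions of \eqref{eq:SDI} with schedules $\beta_j$.
\end{corollary}
\begin{proof}
Take $U_i=\beta_j(t_i)\Psi$ and $\lambda(t)=\beta_j(t)/\beta_j(t_i)$. Condition (H2) is clear. For sufficiently fine partitions, (H1) and (H4) hold by continuity in $b$ and dominated convergence. Condition (H3) is trivial if $k=0$.

Let $k\ge1$, fix $x$, and write $U=b\Psi(x,\cdot)$ and $\pi_b=\pi^x_{b\Psi}$. Then $b\,\partial_b\pi_b=-2(U-\pi_b(U))\pi_b$. By Lemma \ref{lem:fibre}(ii), for large $j$ the sum in (H3) is at most
\begin{equation}\label{eq:length}
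c\int_{\beta_j(0)}^{\beta_j(T)}w^x_{b\Psi}\;\pi_b(U+U^3)\frac{\dif b}b\le c\int_{\beta_j(0)}^{\beta_j(T)}w(b)\frac{\dif b}b.
\end{equation}
This settles the second case.

If $k=1$, the length $l(s)$ of the interval $\{U\le s\}$ is concave, and under $\pi_b$ the variable $U$ has density proportional to $l'(s)e^{-2s}$. Since $l'$ is non-increasing, Chebyshev's association inequality for the measure $se^{-2s}\dif s$ gives $\pi_b(U^3)\le c\,\pi_b(U)$. Put $I(b)=\int e^{-2U}\dif y$. Then $w^x_{b\Psi}\le l(1)\le e^2I(b)$ and $2I(b)\pi_b(U)/b=-I'(b)$. So the left side of \eqref{eq:length} is at most $cI(\beta_j(0))$, which tends to zero.
\end{proof}

\section{Invariant measures}\label{sec:invariant}

\subsection{Existence and identification}

\begin{lemma}\label{lem:mixing}
Let $\opM$ be maximally monotone with $\Int\dom\opM\ne\varnothing$, and let $p_t$ be the transition kernel of $\dif X+\opM(X)\dif t\ni\dif W$. Then $\sup_B|p_t(z,B)-p_t(z',B)|\le\norm{z-z'}/(2\sqrt t)$. In particular, there is at most one invariant probability measure.
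\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

For constant $V\in\scrV$, equation \eqref{eq:reduced} defines a Feller process on the compact set $Q$. It thus has a unique invariant probability measure $\nu[V]$, and every solution satisfies
\begin{equation}\label{eq:mixing}
\dW(\Law Y(t),\nu[V])\le(\diam Q)^2/(2\sqrt t).
\end{equation}
If $\opA=\partial\Phi$, then $\nu[V]$ has density proportional to $e^{-2\Phi-2V}$ on $D$.

\begin{proposition}\label{prop:sequences}
For $b\ge b_0$, equation \eqref{eq:SDI} with $\beta\equiv b$ has a unique invariant probability measure $\nu^b$. If $b_j\to\infty$ and $V_{b_j\Psi}\to V$ pointwise, then $\nu^{b_j}\to\nu[V]$.
\end{proposition}
\begin{proof}
By \eqref{eq:energy} and \eqref{eq:growth}, the time averages of $\Ex[(b-b_0)\Psi(X)+\norm X]$ are asymptotically bounded, uniformly in $b$. The Krylov--Bogoliubov argument gives an invariant measure with the same bound, and Lemma \ref{lem:mixing} gives uniqueness. By \eqref{eq:growth}, $\int\dist(\cdot,Q)\dif\nu^b\to0$.

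Start $X_j$ from $\nu^{b_j}$, and start $Y$ from the projection of $X_j(0)$ onto $Q$. Nonexpansiveness, Corollary \ref{cor:schedule} and \eqref{eq:mixing} give
\begin{equation}\label{eq:transfer}
\limsup_j\dW(\Law X_j(T),\nu[V])\le(\diam Q)^2/(2\sqrt T).
\end{equation}
Here $\Law X_j(T)=\nu^{b_j}$, and $T$ is arbitrary.
\end{proof}

For $k=0$ we obtain $\nu^b\to\nu[0]$, the invariant law of the reflected diffusion. For converse statements we must recover $V$ from $\nu[V]$, for which there is no formula in general. We do this under one more hypothesis.

\begin{assumption}\label{ass:inside}
$C\subset\Int\dom\opA$.
\end{assumption}

Under it, $Q=C$, and $P\opA$ is bounded on $C$ and single-valued almost everywhere. We denote its value by $a(x)$.

\begin{proposition}\label{prop:injective}
Under Assumption \ref{ass:inside}, the map $V\mapsto\nu[V]$ is injective on $\scrV$. Each $\nu[V]$ has a density on $E$, and
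\begin{equation}\label{eq:FP}
\int\big(\tfrac12\Delta f-\inner{a+\nabla V,\nabla f}\big)\dif\nu[V]=0\qquad\text{for all }f\in C_c^\infty(\ri C).
\end{equation}
\end{proposition}
\begin{proof}
Let $(Y,L)$ be stationary with law $\nu=\nu[V]$. The argument for \eqref{eq:energy} gives $\Ex|L|_{[0,1]}<\infty$. It\^o's formula gives
\begin{equation}\label{eq:stationarity}
\tfrac12\int\Delta f\dif\nu=\Ex\int_0^1\inner{\nabla f(Y),\dif L}\qquad\text{for all }f\in C^2(E).
\end{equation}
So $\Delta\nu$ is the divergence of a finite measure with compact support. The gradient of the Newtonian kernel is locally integrable, and hence $\nu$ has a density $\rho_\nu$. Consequently $\ell=(a+\nabla V)(Y)$ almost everywhere. This proves \eqref{eq:FP} and shows that $\nabla V\in L^1(\nu)$. Since $-c\le V(x)\le\inner{\nabla V(x),x}$, also $V\in L^1(\nu)$.

The support of $\nu$ is all of $C$. Indeed, the drift is bounded near any segment in $\ri C$, and with positive probability $PW$ follows that segment closely in an arbitrarily short time.

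\emph{A transport inequality.} Let $\mu$ be a probability measure on $C$ with density $\rho_\mu$ and finite entropy $\int\log\rho_\mu\dif\mu$. By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vil}, the optimal map from $\nu$ to $\mu$ for the quadratic cost is $T_\mu=\nabla\varphi$ with $\varphi$ convex, and $\rho_\nu=\rho_\mu(\nabla\varphi)\det\nabla^2\varphi$ holds $\nu$-almost everywhere. Second derivatives are meant in the sense of Alexandrov. We may take $\varphi$ finite on $E$ with gradient in $C$. Put $f=\varphi-\frac12\norm\cdot^2$.

Mollifications of $\varphi$ also have gradient in $C$. For the corresponding test functions, the singular part of $L$ contributes a non-positive term to \eqref{eq:stationarity}. Fatou's lemma therefore gives
\[
\tfrac12\int\Delta f\dif\nu\le\int\inner{a+\nabla V,T_\mu-\mathrm{Id}}\dif\nu.
\]
Moreover, $\log\rho_\nu\le\log\rho_\mu(T_\mu)+\Delta f$. Taking $\mu$ uniform shows that $\nu$ has finite entropy. With $\mathcal F_V(\mu)=\int(\log\rho_\mu+2V)\dif\mu$, convexity of $V$ then yields
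\begin{equation}\label{eq:transport}
\mathcal F_V(\mu)-\mathcal F_V(\nu)\ge-2\int\inner{a,T_\mu-\mathrm{Id}}\dif\nu.
\end{equation}

\emph{Injectivity.} Suppose that $\nu[V]=\nu[V']=\nu$. Take $\xi\in C_c^\infty(\ri C;E)$, and for small $\eps>0$ put
\[
\mu_{\pm}=(\mathrm{Id}\pm\eps\xi)_\#\nu,\qquad u_\eps=(T_{\mu_+}+T_{\mu_-}-2\,\mathrm{Id})/\eps.
\]
By optimality, $\norm{T_{\mu_\pm}-\mathrm{Id}}_{L^2(\nu)}=O(\eps)$, so $u_\eps$ is bounded in $L^2(\nu)$. By mollification, it lies in the closure of the smooth gradients. For smooth $f$, Taylor's formula gives
\[
\int\inner{\nabla f,u_\eps}\dif\nu=\eps^{-1}\int f\dif(\mu_++\mu_--2\nu)+O(\eps)=O(\eps).
\]
Hence $u_\eps\to0$ weakly in $L^2(\nu)$.

Add \eqref{eq:transport} for $(V,\mu_+)$ and for $(V',\mu_-)$, and divide by $\eps$. The entropy differences are $-\int\log\det(\mathrm{Id}\pm\eps\nabla\xi)\dif\nu$, and their sum is $O(\eps^2)$. In the limit we get $\int\inner{\nabla V-\nabla V',\xi}\dif\nu\ge0$ for every $\xi$. So $\nabla V=\nabla V'$ holds $\nu$-almost everywhere, and thus on a dense set. Subdifferentials are continuous at points of differentiability, so the equality holds almost everywhere, and $V=V'$.
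\end{proof}

\subsection{The scaling flow}
For the rest of this section, $k\ge1$. Let $\scrG$ be the set of concave functions $G:\ri C\times(0,\infty)\to(0,\infty)$ with $G(0,1)=1$, under locally uniform convergence. Concavity and positivity imply that $G$ is non-decreasing in $s$, that $G/s$ is non-increasing in $s$, and that
\begin{equation}\label{eq:Gbounds}
(1-\theta)G(0,s)\le G(x,s)\le\Lambda G(0,s)\qquad\text{for }x\in\theta C,\ 0<\theta<1,
\end{equation}
where $\Lambda=1+\diam C/r$. So $\scrG$ is compact and metrizable. Define
\[
(S_\tau G)(x,s)=\frac{G(x,e^{-\tau}s)}{G(0,e^{-\tau})},\qquad
V_G(x)=-\frac12\log\frac{\int_0^\infty G(x,s)^ke^{-2s}\dif s}{\int_0^\infty G(0,s)^ke^{-2s}\dif s}.
\]
Then $(S_\tau)$ is a continuous flow on $\scrG$. We have $V_G\in\scrV$ by Pr\'ekopa's theorem, and $G\mapsto V_G(x)$ is continuous by dominated convergence.

The Brunn--Minkowski inequality, applied to slices of the epigraph of $\Psi$, shows that $G_\Psi=(v/v(0,1))^{1/k}$ belongs to $\scrG$. Since $\int_Fe^{-2b\Psi(x,\cdot)}=\int_0^\infty2e^{-2s}v(x,s/b)\dif s$, we have
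\begin{equation}\label{eq:flow}
V_{b\Psi}=V_{S_{\log b}G_\Psi}.
\end{equation}
Let $\Gamma(\Psi)$ be the omega-limit set of $G_\Psi$.

\begin{lemma}\label{lem:laplace}
If $V_{S_\tau G}=V$ for all $\tau$ in a nontrivial interval, then $G(x,s)=e^{-2V(x)/k}G(0,s)$.
\end{lemma}
\begin{proof}
The Laplace transform of $G(x,\cdot)^k-e^{-2V(x)}G(0,\cdot)^k$ vanishes at the points $2e^\tau$. It is analytic, so it vanishes identically.
\end{proof}

\begin{proposition}\label{prop:realization}
Every internally chain transitive set $\Gamma\subset\scrG$ equals $\Gamma(\Psi)$ for some convex $C^1$ function $\Psi\ge0$ with zero set $C$. If $\Gamma$ contains a function independent of $s$, then $\nabla\Psi$ can be taken Lipschitz.
\end{proposition}
\begin{proof}
We glue rescaled elements of $\Gamma$ along a pseudo-orbit, take the concave envelope, and use it as the radius of the slices.

\emph{Step 1: a pseudo-orbit.} Concatenate ever finer chains through a sequence whose set of accumulation points is $\Gamma$. This gives a curve $\gamma:[0,\infty)\to\Gamma$ that accumulates at every point of $\Gamma$. It consists of orbit segments of duration at least one, with jumps tending to zero.

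Let $\alpha$ be the continuous function with $\alpha(0)=0$ and $\alpha(\tau+u)-\alpha(\tau)=-\log\gamma(\tau)(0,e^{-u})$ within each segment. It is Lipschitz, with $0\le\alpha'\le1$. A window of fixed length contains boundedly many jumps. By uniform continuity and \eqref{eq:Gbounds}, for each fixed $N$,
\begin{equation}\label{eq:pseudo}
\frac{e^{\alpha(\tau)-\alpha(\tau+u)}\,\gamma(\tau+u)(x,1)}{\gamma(\tau)(x,e^{-u})}\to1\quad\text{as $\tau\to\infty$, uniformly for }|u|\le N,\ x\in\big(1-\tfrac1{2N}\big)C.
\end{equation}
Choose $N(\tau)\ge4$ increasing to infinity so slowly that \eqref{eq:pseudo} holds with $N=N(\tau)$, and that $N^2$ is $2$-Lipschitz. Then $|N(\tau+u)-N(\tau)|\le2$ for $|u|\le N(\tau)$. Put
\[
\kappa=N^{-1/2},\qquad\tilde\alpha(\tau)=\int_0^\tau\big((1-2\kappa)\alpha'+\kappa\big)\dif u.
\]
We have $\kappa\le\tilde\alpha'\le1-\kappa$, so both $\tilde\alpha(\tau)$ and $\tau-\tilde\alpha(\tau)$ increase to infinity. This margin will prevent distant scales from affecting the envelope.

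\emph{Step 2: the envelope.} Define $H(x,e^{-\tau})=e^{-\tilde\alpha(\tau)}\gamma(\tau)(x,1)$ for $\tau\ge0$ and $x\in(1-1/N(\tau))C$. Let $H=0$ on the rest of $C\times[0,\infty)$, and let $\hat H$ be the infimum of the affine majorants of $H$ on this set. Write $H_\tau(x,s)=e^{\tilde\alpha(\tau)}H(x,e^{-\tau}s)$, and define $\hat H_\tau$ likewise. By \eqref{eq:pseudo}, $H_\tau/\gamma(\tau)\to1$ pointwise on $\ri C\times(0,\infty)$.

For an upper bound, let $s=e^{-u}$ and evaluate $N$ and $\kappa$ at $\tau$. If $|u|\le N$, then
\[
\tilde\alpha(\tau+u)-\tilde\alpha(\tau)=(1-2\kappa)\big(\alpha(\tau+u)-\alpha(\tau)\big)+\kappa u+O(N^{-1/2}).
\]
Together with \eqref{eq:pseudo} and $\Lambda^{2\kappa}\to1$, this gives $H_\tau\le(1+o(1))\gamma(\tau)^{1-2\kappa}s^\kappa$. If $u>N$, the lower bound on $\tilde\alpha'$ gives $H_\tau\le\Lambda e^{-\kappa N/2}$. If $u<-N$, the upper bound gives $H_\tau\le\Lambda e^{-\kappa N/2}s$. So, on all of $\ri C\times(0,\infty)$,
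\[
H_\tau(x,s)\le(1+o(1))\,\gamma(\tau)(x,s)^{1-2\kappa}s^\kappa+\Lambda e^{-\sqrt N/2}(1+s).
\]
The right side is positive and concave, because weighted geometric means preserve concavity. Its supporting affine functions majorize $H_\tau$, so it also bounds $\hat H_\tau$. Hence $\hat H_\tau/\gamma(\tau)\to1$ pointwise, and the omega-limit set of $\hat H/\hat H(0,1)$ is $\Gamma$.

The function $h(s)=\hat H(0,s)$ satisfies $h(e^{-\tau})\sim e^{-\tilde\alpha(\tau)}$. Thus $h(s)\to0$ and $h(s)/s\to\infty$ as $s\to0$. Since $\hat H(x,0)\le\hat H(x,s)\le\Lambda h(s)$, we also have $\hat H(\cdot,0)=0$.

\emph{Step 3: the penalty.} The closed convex set $\{(x,y,s)\mid x\in C,\ s\ge0,\ \norm y\le\hat H(x,s)\}$ is the epigraph of a function $\Psi_0$ with zero set $C$ and compact sublevel sets. Put $q(s)=\int_0^s\sqrt{h(u)/u}\dif u$. This function is concave and increases to infinity, $q'(0+)=\infty$, and $q(s)\le2\sqrt{sh(s)}=o(h(s))$ as $s\to0$.

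The function $q^{-1}(\norm\cdot)$ is therefore convex and $C^1$. Its infimal convolution $\Psi$ with $\Psi_0$ is exact, so $\Psi$ is convex and $C^1$ with zero set $C$. The set $\{\Psi\le s\}$ contains $\{\Psi_0\le s\}$ and lies within distance $q(s)$ of it. The functions $\hat H(\cdot,s)/h(s)$ are locally equi-Lipschitz on $\ri C$. So the slice of $\{\Psi\le s\}$ at $x\in\ri C$ lies between two balls of radius $(1+o(1))\hat H(x,s)$, and $\Gamma(\Psi)=\Gamma$.

Finally, an element of $\Gamma$ that is independent of $s$ is a fixed point of the flow, and $\alpha$ is constant while $\gamma$ rests there. Let $\gamma$ start there, return infinitely often, and rest long enough to keep $\alpha(\tau)\le\tau/4$. Then $\sqrt s=o(h(s))$, and we may use $q(s)=\sqrt{2s}$. In that case $\Psi$ is a Moreau envelope and has a Lipschitz gradient.
\end{proof}

\subsection{The limit of large penalization}

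\begin{theorem}\label{th:stationary}
Let $k\ge1$.
\begin{itemize}
\item[(a)] Every sequence $\nu^{b_j}$ with $b_j\to\infty$ has a convergent subsequence. The set of accumulation points is $\{\nu[V_G]\mid G\in\Gamma(\Psi)\}$.
\item[(b)] Fix $\opA$ and $C$. A set of probability measures is the set of accumulation points for some $\Psi$ satisfying Assumption \ref{ass:main} if and only if it equals $\{\nu[V_G]\mid G\in\Gamma\}$ for an internally chain transitive $\Gamma\subset\scrG$.
\item[(c)] If \eqref{eq:VR} holds, then $g$ is concave, $V_{b\Psi}\to-\frac k2\log g$, and $\nu^b\to\nu[-\frac k2\log g]$. Every concave $g:\ri C\to(0,\infty)$ with $g(0)=1$ occurs for a penalty with Lipschitz gradient.
\item[(d)] Under Assumption \ref{ass:inside}, $\nu^b$ converges only if \eqref{eq:VR} holds.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from compactness of $\scrG$, equation \eqref{eq:flow} and Proposition \ref{prop:sequences}. Part (b) follows from (a) and Proposition \ref{prop:realization}, since omega-limit sets are internally chain transitive.

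(c) Under \eqref{eq:VR}, each $G\in\Gamma(\Psi)$ has the form $g(x)G(0,s)$. So $g$ is concave and $V_G=-\frac k2\log g$. For the last claim, apply Proposition \ref{prop:realization} to the fixed point $\Gamma=\{g\}$.

(d) If $\nu^b$ converges, then (a) and Proposition \ref{prop:injective} show that $V_G$ is the same function $V$ for all $G\in\Gamma(\Psi)$. This set is invariant, so Lemma \ref{lem:laplace} gives $G(x,1)=e^{-2V(x)/k}$ for all its elements. The ratio in \eqref{eq:VR} equals $(S_{-\log s}G_\Psi)(x,1)$, and therefore converges.
\end{proof}

In particular, under Assumption \ref{ass:inside}, the penalty method recovers the equilibrium $\nu[0]$ of the constrained dynamics exactly when $v(x,s)/v(0,s)\to1$ for all $x\in\ri C$.

\begin{remark}
Every compact connected set of functions in $\scrG$ that are independent of $s$ consists of fixed points. It is therefore internally chain transitive, and occurs for a penalty with Lipschitz gradient.

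The same is true of $\scrG$ itself. For $G\in\scrG$ and $\delta>0$, the quotient $\min\{G+\delta s,s/\delta\}/s$ has finite positive limits as $s\to0$ and $s\to\infty$. They do not depend on $x$, because a concave function of the form $s\,l(x)$ has constant $l$. So the orbits that tend to the fixed point $(x,s)\mapsto s$ in both time directions are dense, which gives chain transitivity. Hence one penalty has every $\nu[V_G]$ as an accumulation point.
\end{remark}

Divergence also occurs under the standard regularity hypotheses of penalty methods.

\begin{proposition}\label{prop:periodic}
Let $k\ge1$. There is a convex $\Psi$ with zero set $C$, $1$-Lipschitz gradient and $\Psi\ge\frac15\dist(\cdot,C)^2$ that has the following property: for each $G\in\Gamma(\Psi)$, the map $\tau\mapsto V_{S_\tau G}$ is constant on no nontrivial interval. Under Assumption \ref{ass:inside}, the measures $\nu^b$ diverge.
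\end{proposition}
\begin{proof}
Take a nonzero linear form $l$ on $E$ with $|l|\le\frac1{10}$ on $C$. For $x\in C$, the function
\[
\Theta(x,p)=\tfrac12p^2\big(1+l(x)\sin\log p\big),\qquad\Theta(x,0)=0,
\]
is convex and increasing in $p\ge0$, and it is affine in $x$. So $\Psi_0(x,y)=\sup_{p\ge0}\{p\norm y-\Theta(x,p)\}$, extended by $+\infty$ for $x\notin C$, is convex and lower semi-continuous. Its Moreau envelope is
\[
\Psi(x,y)=\min_{x'\in C}\big\{\tfrac12\norm{x-x'}^2+\Psi_1(x',y)\big\},\qquad
\Psi_1(x,y)=\sup_{p\ge0}\big\{p\norm y-\Theta(x,p)-\tfrac12p^2\big\}.
\]
It has a $1$-Lipschitz gradient, and $\Psi_1\ge\norm y^2/5$ gives the growth bound.

Let $R(x,s)$ be the radius of the ball $\{\Psi_1(x,\cdot)\le s\}$. Since $\Psi_1(x,e^{2\pi}y)=e^{4\pi}\Psi_1(x,y)$, the function $R/R(0,1)$ has a periodic orbit in $\scrG$. The radius of $\{\Psi(x,\cdot)\le s\}$ lies between $R(x,s)$ and the maximum of $R(x',s)$ over $x'\in C$ with $\norm{x'-x}\le\sqrt{2s}$. So $\Gamma(\Psi)$ is this periodic orbit.

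If $V_{S_\tau G}$ were constant on an interval, Lemma \ref{lem:laplace} would give $R(x,s)=g(x)R(0,s)$ for some $g$. Then $\Psi_1(x,y)=\Psi_1(0,y/g(x))=\norm y^2/(4g(x)^2)$. By conjugation, $\Theta(x,\cdot)$ would be quadratic, which is false when $l(x)\ne0$. Divergence follows from Theorem \ref{th:stationary}(a) and Proposition \ref{prop:injective}.
\end{proof}

\section{The time-dependent process}\label{sec:time}

We return to the solution $X$ of \eqref{eq:SDI} with a growing penalty.

\begin{lemma}\label{lem:feasible}
$\Ex[\dist(X(t),Q)]\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Tracking of the invariant measures}

\begin{theorem}\label{th:tracking}
\leavevmode
\begin{itemize}
\item[(a)] If $\beta(t+1)/\beta(t)\to1$, then
\begin{equation}\label{eq:tracking}
\dW\big(\Law X(t),\nu^{\beta(t)}\big)\to0\qquad\text{as }t\to\infty.
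\end{equation}
\item[(b)] Let $k\ge1$, let Assumption \ref{ass:inside} hold, and let $\Psi$ be the penalty of Proposition \ref{prop:periodic}. Then \eqref{eq:tracking} holds only if $\beta(t+1)/\beta(t)\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $t_j\to\infty$. If $k\ge1$, pass to a subsequence with $S_{\log\beta(t_j)}G_\Psi\to G$, and put $V=V_G$. If $k=0$, put $V=0$. Then $\nu^{\beta(t_j)}\to\nu[V]$.

Fix $T$ and let $\beta_j(u)=\beta(t_j-T+u)$. Since $\beta_j(u)/\beta(t_j)\to1$, Corollary \ref{cor:schedule} applies with the constant limit $V$. By Lemma \ref{lem:feasible}, estimate \eqref{eq:transfer} holds for $X_j=X(t_j-T+\cdot)$. Letting $T\to\infty$ gives $\Law X(t_j)\to\nu[V]$.

(b) Suppose that \eqref{eq:tracking} holds, and that $\beta(t_j+1)\ge\theta_0\beta(t_j)$ for some $\theta_0>1$ and $t_j\to\infty$. We may assume that $S_{\log\beta(t_j)}G_\Psi\to G$. Write $V^\theta=V_{S_{\log\theta}G}$. By Proposition \ref{prop:periodic}, we can fix $\theta\in(1,\theta_0]$ with $V^\theta\ne V^1$. Choose $\tau_j\in(0,1]$ with $\beta(t_j+\tau_j)=\theta\beta(t_j)$, and put
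\[
\beta_j(u)=\min\{\beta(t_j+u),\theta\beta(t_j)\},\qquad u\in[0,1].
\]
Along a subsequence, $\tau_j\to\tau$ and, by Helly's theorem, $\beta_j(u)/\beta(t_j)\to\vartheta(u)$ for every $u$.

Corollary \ref{cor:schedule} applies with $V(u)=V^{\vartheta(u)}$. By \eqref{eq:tracking}, $\Law X(t_j)\to\nu[V^1]$. Let $Y$ solve \eqref{eq:reduced} with this initial law. By nonexpansiveness, $X(t_j+\cdot)$ and $Y$ can be coupled so that their distance on $[0,\tau_j]$ tends to zero uniformly in $L^1$. Using \eqref{eq:tracking} and Proposition \ref{prop:sequences} again, we find
\[
\Law Y(u)=\nu[V(u)]\quad\text{for }u<\tau,\qquad\Law Y(\tau)=\nu[V^\theta].
\]
These laws have densities. For $f\in C_c^\infty(\ri C)$, It\^o's formula and \eqref{eq:FP} therefore give
\[
\Ex f(Y(\tau))-\Ex f(Y(0))=\int_0^\tau\!\!\int\big(\tfrac12\Delta f-\inner{a+\nabla V(u),\nabla f}\big)\dif\nu[V(u)]\dif u=0.
\]
So $\nu[V^\theta]=\nu[V^1]$, which contradicts Proposition \ref{prop:injective}.
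\end{proof}

In the setting of (b), the schedule $\beta(t)=(1+t)^2$ satisfies \eqref{eq:AC}, because $\Psi$ grows quadratically. Yet $X(t)$ has no limit law, by (a) and Proposition \ref{prop:periodic}.

\subsection{Arbitrary schedules}
When $\nu^b$ converges, the process no longer has a moving target, and much faster schedules are allowed.

\begin{theorem}\label{th:anyschedule}
Suppose that $k=0$ or that \eqref{eq:VR} holds. Then $\Law X(t)\to\lim_{b\to\infty}\nu^b$ in each of the following cases:
\begin{itemize}
\item[(i)] $k\le1$;
\item[(ii)] $\Psi\ge c\dist(\cdot,C)^\rho$ near $C$, for some $c,\rho>0$;
\item[(iii)] $\beta(t+1)/\beta(t)$ is bounded.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{th:stationary}(c), or trivially if $k=0$, $V_{b\Psi}$ has a limit $V$. For fixed $T$, the integral $\int_{\beta(t-T)}^{\beta(t)}w(b)\dif b/b$ tends to zero in case (ii), since $w(b)=O(b^{-1/\rho})$. It also does so in case (iii), since $w(b)\to0$. In all three cases, Corollary \ref{cor:schedule} and Lemma \ref{lem:feasible} give \eqref{eq:transfer} for $X(t_j-T+\cdot)$ along any sequence $t_j\to\infty$. Let $T\to\infty$.
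\end{proof}

Case (i) does not extend to codimension two. With two normal directions, the thinner one exerts a force that can oscillate faster than the thicker one relaxes.

\begin{theorem}\label{th:mismatch}
Let $d=3$, $\opA=0$ and $C=[-1,1]\times\{0\}\times\{0\}$. There are a convex penalty $\Psi$ with Lipschitz gradient and zero set $C$, and a schedule $\beta$ satisfying Assumption \ref{ass:main} and \eqref{eq:AC}, such that
\begin{itemize}
\item $\nu^b$ converges to the law on $C$ with density proportional to $3+x$;
\item $\Law X(t)$ converges to the law on $C$ with density proportional to $\int_{-1}^1\sqrt{(3+x)^2-u^2}\dif u$.
\end{itemize}
These two laws are different.
\end{theorem}
\begin{proof}
The quotient of the second density by the first is strictly increasing, which proves the last claim. On $[-1,1]^2$, consider the concave functions $g_\sigma(x,u)=3+x+\sigma u$ for $|\sigma|\le1$, and $\bar g=\sqrt{g_1g_{-1}}$. They take values in $[1,5]$. For $0<w,h\le\frac1{10}$, define the convex body
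\[
B(w,h,g)=\{(x,y_1,y_2)\mid|x|\le1,\ |y_1|\le w,\ |y_2|\le hg(x,y_1/w)\}.
\]
The slice of $B(w,h,g_\sigma)$ at $x$ has area $4wh(3+x)$, whatever the value of $\sigma$.

A \emph{wall} for $B=B(w,h,g)$ is a convex $C^1$ function $U$ with $U=0$ on $B$ and $U\ge\delta^{-2}\dist(\cdot,B)^2$, where $\delta=(wh)^2$. For these bodies, the integral of $e^{-2U}$ over $y_2$, or over $(y_1,y_2)$, at an interior point equals the length or area of the corresponding slice of $B$, up to a factor $1+O(\delta/w+\delta/h)$.

\emph{Step 1: fast alternation.} A \emph{$(w,N)$-alternation} is a dynamics on $[0,1]$ whose potential on the $l$-th of $2N$ equal time intervals is a wall for $B(w,h_l,g_{(-1)^l})$, with $h_l\le N^{-2}$. For two dynamics, let $\Delta$ be the supremum, over common starting points in $C$, of the expected uniform distance on $[0,1]$.

Fix $w$, and apply Theorem \ref{th:reduction} with the rectangle $[-1,1]\times[-w,w]\times\{0\}$ in place of $C$. Every sequence of $(w,N)$-alternations with $N\to\infty$ satisfies its hypotheses. Indeed, (H1) and (H2) are clear, and the sum in (H3) is $O(1/N)$ by Lemma \ref{lem:fibre}(ii). Condition (H4) holds with the constant limit
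\[
-\tfrac14\log(g_1/3)-\tfrac14\log(g_{-1}/3)=-\tfrac12\log(\bar g/3),\quad\text{evaluated at }(x,y_1/w).
\]
The dynamics $\bar X_{w,h}$ with the fixed potential $\delta^{-2}\dist(\cdot,B(w,h,\bar g))^2$ has the same limit as $h\to0$. So there are $N(w)\ge1/w$ and $h(w)\le w$ such that every $(w,N(w))$-alternation is within $\Delta$-distance $w$ of $\bar X_{w,h(w)}$.

Now apply Theorem \ref{th:reduction} with the segment $C$ to $\bar X_{w,h(w)}$, as $w\to0$. The limit is the solution $Y$ of \eqref{eq:reduced} with $e^{-2\bar V(x)}$ proportional to $\int_{-1}^1\bar g(x,u)\dif u$. We can thus choose decreasing widths $\omega_n\le2^{-n}/10$ such that every $(\omega_n,N_n)$-alternation, with $N_n=N(\omega_n)$, is within $\Delta$-distance $2^{-n}$ of $Y$.

\emph{Step 2: nested bodies.} For $0<\theta<1$, each of the following moves replaces $B(w,h,g_\sigma)$ by a subset of the same form:
\begin{itemize}
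\item multiply $h$ by $\theta$ and change $\sigma$ by at most $1-\theta$;
\item when $\sigma=0$, multiply $w$ by a factor in $[\theta,1]$.
\end{itemize}
In stage $n$, use finitely many moves with $\theta=1-\frac1{n+1}$. First reach $w=\omega_n$ and $h\le N_n^{-2}$. Then visit $\sigma=-1$ and $\sigma=1$ alternately, $2N_n$ times in all, and mark these bodies.

This produces a decreasing sequence $B_i=B(w_i,h_i,g_{\sigma_i})$, $i\ge0$, with intersection $C$ and with $w_{i+1}h_{i+1}/(w_ih_i)\to1$. Put
\[
\delta_i=(w_ih_i)^2,\qquad\alpha_0=1,\qquad\alpha_{i+1}=\delta_i^3\alpha_i,\qquad b_i=\frac1{\delta_i^2\alpha_i},\qquad
\Psi=\sum_{i\ge0}\alpha_i\dist(\cdot,B_i)^2.
\]
Then $\Psi$ is convex with zero set $C$, and $\nabla\Psi$ is $4$-Lipschitz. The partial sum $U_i=b_i\sum_{l\le i}\alpha_l\dist(\cdot,B_l)^2$ is a wall for $B_i$. Since $b_i\sum_{l>i}\alpha_l\le2\delta_i$,
\begin{equation}\label{eq:tail}
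0\le b_i\Psi-U_i\le2\delta_i\dist(\cdot,C)^2,\qquad\norm{b_i\nabla\Psi(z)-\nabla U_i(z)}\le4\delta_i\norm z.
\end{equation}
So $\{\Psi\le1/b_i\}$ contains $B_i$ and lies within distance $\delta_i$ of it. Hence $v(x,1/b_i)\sim4w_ih_i(3+x)$. Consecutive values have ratio tending to one, and $v$ is monotone in $s$. Therefore $v(x,s)/v(0,s)\to(3+x)/3$, and Theorem \ref{th:stationary}(c) gives the first limit.

\emph{Step 3: the schedule.} Let $\beta_0=b_0$ on $[0,1)$, with $b_0$ as defined in Step 2. On the $l$-th of the $2N_n$ equal parts of $[n,n+1)$, let $\beta_0=b_i$, where $B_i$ is the $l$-th marked body of stage $n$. Choose a continuous non-decreasing $\beta\ge\beta_0$ with $\int_n^{n+1}(\beta-\beta_0)\dif t\le2^{-n}$.

On $[n,n+1)$, the marked body satisfies $h_i\le w_i\le2^{-n}$, and $\beta\Psi\ge\delta_i^{-2}\dist(\cdot,B_i)^2$. So the integrand in \eqref{eq:AC} is at most $c\,2^{-n}(\norm p+\norm p^2)$, and \eqref{eq:AC} holds.

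Start $Y$ at an integer time $n_0$ from the projection of $X(n_0)$ onto $C$. For $n\ge n_0$, let $X'$ be the alternation on $[n,n+1]$ with the potentials $U_i$, started from $Y(n)$. Monotonicity and \eqref{eq:tail} give
\[
\sup_{[n,n+1]}\norm{X-X'}\le\norm{X(n)-Y(n)}+4\int_n^{n+1}\big(2^{-n}+\beta-\beta_0\big)\norm{X'}\dif t.
\]
By \eqref{eq:energy}, $\Ex\norm{X'}\le c$. With Step 1, we obtain
\[
\Ex\sup_{[n,n+1]}\norm{X-Y}\le\Ex\norm{X(n)-Y(n)}+c\,2^{-n}.
\]
Summing over $n$ and using \eqref{eq:mixing} gives
\[
\limsup_{t\to\infty}\dW(\Law X(t),\nu[\bar V])\le\Ex[\dist(X(n_0),C)]+c\,2^{-n_0}.
\]
By Lemma \ref{lem:feasible}, the right side tends to zero as $n_0\to\infty$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

For compact feasible sets, the limiting behaviour of $(\nu^b)$ is determined by the slice volumes \eqref{eq:v}. The expectation of \cite{LSSPQ}, that these measures describe the time-dependent process, is correct for all schedules with $\beta(t+1)/\beta(t)\to1$. For other schedules it can fail, even when both limits exist.

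\paragraph{Scope of the results}
We have assumed that $C$ is compact, which \cite{LSSPQ} does not require, and that the volatility is the identity, as in the question posed there. The necessity statements use Assumption \ref{ass:inside}. The classification is exact for $C^1$ penalties. Among penalties with Lipschitz gradient, we have realized the sets $\Gamma$ that contain a function independent of $s$, but we have not characterized all the sets that occur.

\paragraph{Annealing of convex functions}
Consider $\dif X=-\nabla\Psi(X)\dif t+\varsigma(t)\dif W$, with $\varsigma$ continuous, decreasing to zero and not square integrable. In the clock $\int\varsigma^2$, this is \eqref{eq:SDI} with $\opA=0$ and $\beta=\varsigma^{-2}$. For $\varsigma^2(t)=(1+t)^{-p}$, Theorem \ref{th:tracking} shows that the law follows the Gibbs measures for every $\Psi$ when $0<p<1$, and need not do so when $p=1$. It would be useful to have a similar result with an upper-level operator. That would identify which solution of \eqref{eq:MI} is selected by slowly vanishing noise.

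\appendix
\section{Omitted proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{lem:mixing}}
We use coupling by change of measure, as in \cite{ATW}. Let $X$ start from $z$. On $[0,t)$, let $X'$ start from $z'$ and solve the equation with the additional drift $\theta(u)=(X(u)-X'(u))/(t-u)$. Monotonicity gives $\norm{X(u)-X'(u)}\le(1-u/t)\norm{z-z'}$. Hence $\norm\theta\le\norm{z-z'}/t$.

The solution from $z'$ driven by $W+\int_0^\cdot\theta\dif u$ therefore equals $X(t)$ at time $t$. By Girsanov's theorem, the law of this driver has relative entropy at most $\norm{z-z'}^2/(2t)$ with respect to Wiener measure. Pinsker's inequality gives the bound. Uniqueness follows by integrating against two invariant measures and letting $t\to\infty$.\qed

\paragraph{Proof of Lemma \ref{lem:feasible}}
Let $\phi(z)=\exp\sqrt{1+\norm z^2}$. Once $\beta(t)\ge b_0$, with $b_0$ from \eqref{eq:growth}, that inequality and \eqref{eq:K} give
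\[
\inner{X,\dif K+\beta\nabla\Psi(X)\dif t}\ge(\norm X-c)\dif t.
\]
By It\^o's formula, the drift of $\phi(X)$ is then at most $c-\phi(X)/4$. Before that time it is at most $c\,\phi(X)$. So $\sup_t\Ex\phi(X(t))<\infty$.

Fix $\eps,\delta\in(0,1)$. By \eqref{eq:energy}, for every $t\ge1$ there is $s\in[t-\delta,t]$ with $\Ex\Psi(X(s))\le c/(\delta\beta(t-1))$. Let $\zeta$ be $(1-\eps)$ times the projection of $X(s)$ onto $Q$. By \eqref{eq:growth}, $\Ex\norm{X(s)-\zeta}\le c\eps+o(1)$ as $t\to\infty$.

The operator $\opA$ is bounded on the compact set $(1-\eps)Q\subset D$. So \eqref{eq:anchor} shows that the solution started from $\zeta$ at time $s$ is, at time $t$, within mean distance $c_\eps\sqrt\delta$ of $\zeta$. By nonexpansiveness,
\[
\limsup_{t\to\infty}\Ex[\dist(X(t),Q)]\le c\eps+c_\eps\sqrt\delta.
\]
Let $\delta\to0$ and then $\eps\to0$.\qed

\end{document}
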